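\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\eps}{\varepsilon}
\newcommand{\alg}{\texttt{Quiet}}

\title{Multi-Agent Multi-Armed Bandits with\\ Optimal Individual Regret and Vanishing Collisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $M$ agents that share $K$ stochastic arms and can communicate only by colliding. We give a distributed algorithm whose group regret attains the exact asymptotic constant of the centralized lower bound, while the worst-off agent asymptotically bears only a $1/M$ share of it. Its communication regret is $O(MK\log M\log K)$ for every horizon $T$ and all reward gaps. On each fixed instance, the expected number of collisions after initialization tends to zero as $T$ grows. At every horizon, the group regret is $O(\sum_{k>M}\log T/\Delta(k)+M^2\log^2M)$ and the individual regret is $M$ times smaller. Finally, we prove that the additive term in the individual regret is optimal up to the factor $\log^2M$. These results improve the main theorem of Zhou, Wang, Yang and Gao (2025), whose regret is optimal only up to a constant and whose communication regret is of order $M^3(K\log(1/\Delta)+\log\log T)$.
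\end{abstract}

\section{Introduction}
In the multi-agent multi-armed bandit (MMAB) problem with collision sensing, $M$ agents repeatedly choose among $K>M$ arms with unknown means $\mu(1)>\dots>\mu(K)$. Agents that choose the same arm earn nothing and observe the collision. The model describes radios that share a spectrum without a coordinator. An algorithm is judged by the regret of the group, the regret of its worst-off member, and the reward given up for communication.

The benchmark is a central controller. For $k>M$ let $\Delta(k)=\mu(M)-\mu(k)$, and put
\[
H=\sum_{k>M}\frac1{\Delta(k)},\qquad c(\mu)=\sum_{k>M}\frac{\Delta(k)}{\kl(\mu(k),\mu(M))}\le \frac H2,
\]
where $\kl$ is the Bernoulli relative entropy. Consider any algorithm whose regret is $o(T^a)$ for every $a>0$ on every Bernoulli instance. On each such instance with distinct means in $(0,1)$, its group regret is at least $(c(\mu)-o(1))\log T$ \citep{avw}. Some agent must therefore lose $(c(\mu)/M-o(1))\log T$.

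\begin{table}[t]
\centering\small
\caption{MMAB algorithms with collision sensing. The two regret columns show the leading term as $T\to\infty$, and $\Delta$ is the smallest relevant gap.}
\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Algo.}&\textbf{Ind. Regret}&\textbf{Grp. Regret}&\textbf{Comm. Regret}\\ \hline
\texttt{SIC-MMAB}&---&$O((H+MK)\log T)$&$O(KM^3\log^2(\Delta^{-2}\log T))$\\
\texttt{DPE1}&$c(\mu)\log T$ (leader)&$c(\mu)\log T$&$\mathrm{poly}(K,M)\,\Delta^{-2}$\\
\texttt{SynCD}&$O(\frac HM\log T)$&$O(H\log T)$&$O(M^3(K\log\frac1\Delta+\log\log T))$\\
\alg{} (this paper)&$\frac{c(\mu)}M\log T$&$c(\mu)\log T$&$O(MK\log M\log K)$\\ \hline
\end{tabular}
\end{table}

Earlier algorithms meet part of this benchmark (Table~\ref{tab}). \texttt{SIC-MMAB} \citep{sic} showed that forced collisions can carry enough information to approach centralized regret. \texttt{DPE1} \citep{dpe} attains $c(\mu)$, but its leader pays for all exploration. The closest work is \texttt{SynCD} \citep{syncd}, which shares exploration evenly. Its regret bound has leading term $32\beta^2(\beta+2)H\log T$ with $\beta>1$, more than $192$ times the benchmark. Its communication regret grows with both $T$ and $1/\Delta$, and its authors identify the factor $KM^3$ as an obstacle to scaling.

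This paper makes three contributions.

\textbf{(i)} We propose \alg, which attains both $c(\mu)$ and $c(\mu)/M$. At every horizon its group regret is $O(H\log T+M^2\log^2M)$, and its individual regret is $M$ times smaller. The individual guarantee applies to whichever agent fares worst in the realized run.

\textbf{(ii)} We bound its communication regret by $O(MK\log M\log K)$. This removes the dependence on the horizon and the gaps, and lowers the power of $M$ from three to one. On a fixed instance, the expected number of collisions after initialization tends to zero.

\textbf{(iii)} We prove that an additive $\Omega(M)$ term in the individual regret is unavoidable, as is an additive $\Omega(M^2)$ term in the group regret of a fair algorithm.

\section{Related Work}
Algorithms that make no use of collision information lose a factor $M$ against the centralized bound; see \citet{lz} and the survey of \citet{survey}. \citet{bk} asked how few collisions an optimal algorithm needs. Later methods, including those in Table~\ref{tab} and the differential scheme of \citet{beacon}, collide on purpose to transmit data. \citet{selfish} stress that fairness should hold in the realized run. Adapting \texttt{DPE1}, they let agents rotate over the empirically best arms and explore only in place of the $M$-th one. We use that schedule, whose regret in their analysis is $Mc(\mu)\log T$. Recent work treats other variants, such as Lipschitz action spaces \citep{lip} and adversarial rewards without sensing \citep{gan}.

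When agents have a separate channel and never collide, \citet{yang} obtain order-optimal individual regret with communication that is independent of $T$ but depends on the gaps. \citet{demab} obtain near-minimax regret with communication independent of both, although their instance-dependent variant sends $O(M\log T)$ numbers. From them we take the idea of dividing a large active set among the agents and rebalancing it.

Several other ingredients are known. These are musical chairs \citep{mc}, successive accepts and rejects \citep{sar}, and the use of a pilot sample to reach an exact constant \citep{detc}. We also use local checks that certify a global average \citep{ssk}, transmission of nearby values by their residues \citep{davies}, and coding by silence and timing \citep{silence,dpe}. What we add is a test that divides the confidence level among the agents and is collision-free when it succeeds, together with a signalling scheme that sends more bits per collision as the gaps shrink.

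\section{Model}
There are $M$ agents, $K$ arms and $T\ge2$ rounds, where $2\le M<K$. The agents know $M$, $K$ and $T$. They share labels $a_1,\dots,a_K$ for the arms, but have no identities or shared randomness. Arm $k$ has a reward distribution on $[0,1]$ with mean $\mu(k)$, and all draws are independent. As in \citet{syncd}, the means are distinct, and the analysis numbers the arms so that $\mu(1)>\dots>\mu(K)$. Arms $1,\dots,M$ are \emph{optimal}.

In round $t$, agent $m$ pulls an arm $k_t^m$. It observes $\eta_t^m$, which is $1$ if another agent pulled that arm and $0$ otherwise. If $\eta_t^m=0$ it receives and observes a draw from the arm, and otherwise it receives $0$. With $\bar\mu^*=\frac1M\sum_{k\le M}\mu(k)$, its regret in a run is
\[
\rho_m=\sum_{t=1}^T\big(\bar\mu^*-\mu(k_t^m)(1-\eta^m_t)\big).
\]
The group regret and the individual regret are
\[
R(T)=\E\sum_m\rho_m,\qquad R_{\max}(T)=\E\max_m\rho_m .
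\]
\citet{syncd} measure individual regret by $\max_m\E\rho_m$, which lies between $R(T)/M$ and $R_{\max}(T)$. Our upper bounds thus cover their measure. We use the stronger one because, by symmetry, $\max_m\E\rho_m=R(T)/M$ whenever anonymous agents run the same program, however unequal each run is.

We write $R^{\mathrm{comm}}$ for the expected group regret in the rounds reserved for communication after initialization, whether or not a collision occurs in them. We write $N^{\mathrm{coll}}$ for the number of pulls after initialization that end in a collision. Throughout, $C$ denotes an absolute constant that may change between occurrences.

\section{Algorithms}
\alg{} is outlined in Algorithm~\ref{alg:main}. The agents first obtain ranks $1,\dots,M$. They then guess the optimal arms and try to verify the guess without colliding. If this stage is skipped or fails, they run an elimination stage with fresh samples.

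Most play consists of \emph{rotation}. There are $M$ seats, and in round $t$ agent $m$ occupies seat $(m+t)\bmod M$. In a \emph{cycle} of $M$ rounds, each agent occupies each seat once. The agents also use three routines described in Section~\ref{sec:comm}. \textsc{Sum} adds their integer vectors, \textsc{Vote} tells everyone whether anyone objects, and \textsc{Compare} detects disagreement between neighbouring ranks.

\begin{algorithm}[t]
\small
\caption{\alg{} for one agent}
\label{alg:main}
\begin{algorithmic}[1]
\State Obtain a rank $m$ \Comment{Initialization}
\If{$\ell\ge1$ and $\tau_0\le\ell$} \Comment{Verification}
 \State Sample every arm and form a plan; run \textsc{Compare} and \textsc{Vote}
 \If{nobody objects}
  \State Test the plan at level $T^{-1/M}$; run \textsc{Vote}
  \State \textbf{if} nobody objects \textbf{then} rotate over the planned arms until round $T$
 \EndIf
\EndIf
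\State $\Acc\gets\emptyset$, $A_1\gets$ all arms \Comment{Elimination}
\For{$j=1,2,\dots$ while $|\Acc|<M$}
 \If{$|A_j|>2M$ and $2^j<M$} \Comment{Private phase}
  \State Sample own list; pool a histogram; apply rule \eqref{rule}; rebalance or publish the lists
 \Else \Comment{Shared phase}
  \State Sample all of $A_j$; run \textsc{Vote}
  \State \textbf{if} someone objects \textbf{then} pool the estimates and apply rule \eqref{rule} \textbf{else} $A_{j+1}\gets A_j$
 \EndIf
\EndFor
\State Rotate over $\Acc$ until round $T$
\end{algorithmic}
\end{algorithm}

\subsection{Verification-Based Learning Policy}
A wrong guess should survive with probability at most $1/T$. If $M$ agents test it independently and any of them can veto it, each needs only level $T^{-1/M}$. Accordingly, set
\[
\ell=\frac{\log T}{M},\qquad \alpha=\ell^{-1/4},\qquad \tau_0=\big\lceil\sqrt\ell\,\log(K^2\ell)\big\rceil,\qquad \tau_1=\lceil\ell^{3/2}\rceil .
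\]
The stage is run only if $\ell\ge1$ and $\tau_0\le\ell$.

\textbf{Pilot.} For $K\tau_0$ rounds, agent $m$ pulls $a_{1+((m+t)\bmod K)}$ and computes empirical means $\hat\mu_m(k)$. Its \emph{plan} consists of its $M$ empirically best arms and the worst among them.

\textbf{Agreement.} The agents run \textsc{Compare} on their plans and then vote. An agent objects if it detected a disagreement, or if its $M$-th and $(M+1)$-th largest empirical means differ by less than $10\alpha$. An objection ends the stage. Otherwise all agents hold the same set $S$ and the same arm $k^\circ\in S$.

\textbf{Test.} For $k\notin S$, agent $m$ computes
\[
\theta_m=\hat\mu_m(k^\circ)-3\alpha,\qquad u_m(k)=\hat\mu_m(k)+2\alpha,\qquad
\tau_m(k)=\max\Big\{\tau_0,\Big\lceil\frac{\ell}{\kl(u_m(k),\theta_m)}\Big\rceil\Big\}.
\]
Since $\theta_m-u_m(k)\ge5\alpha$, Pinsker's inequality gives $\tau_m(k)\le\tau_1$. The agents rotate over $S$ for $K\tau_1$ cycles. Agent $m$ uses its turns in the seat of $k^\circ$ to pull each $k\notin S$ exactly $\tau_m(k)$ times, and pulls $k^\circ$ in its remaining turns there. Only one agent holds this seat at a time, so there are no collisions and the numbers $\tau_m(k)$ can stay private.

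Agent $m$ \emph{passes} if its new samples of each $k\notin S$ average at most $u_m(k)$, and its first $\tau_1$ new samples of each $i\in S$ average at least $\theta_m+\alpha$. Agents that do not pass object in a second vote. If nobody objects, all commit to rotating over $S$.

\subsection{Elimination-Based Fallback Policy}
Let $L=\lceil2\log(KT)\rceil$ and $\eps_j=2^{-j}$. Phase $j$ starts with an accepted set $\Acc$, known to all, and an active set $A_j$. Put
\[
n_j=|A_j|,\qquad r_j=M-|\Acc|,\qquad s_j=n_j-r_j .
\]
Seats $0,\dots,r_j-1$ are \emph{free}, and the other seats carry the accepted arms. Given estimates $v(k)$ of the active arms, with sorted values $v_{(1)}\ge v_{(2)}\ge\cdots$, the rule is
\begin{equation}\label{rule}
\text{accept $k$ if } v(k)>v_{(r_j+1)}+4\eps_j,\qquad \text{reject $k$ if } v(k)<v_{(r_j)}-4\eps_j .
\end{equation}
The remaining arms form $A_{j+1}$. The rule depends only on differences of estimates.

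\textbf{Private phases.} Phase $j$ is private if $n_j>2M$ and $2^j<M$. The set $A_j$ is then split into $M$ lists, one per agent, whose sizes differ by at most one. The initial split is fixed in advance. In free seats, an agent pulls the arms of its list in cyclic order. After $\lceil L4^j\lceil n_j/M\rceil/r_j\rceil$ cycles it has $L4^j$ new samples of each. It obtains $v(k)$ by rounding their average down to a multiple of $\eps_j$.

The agents pool the histogram of these values, and each applies \eqref{rule} to its own list. They announce the accepted arms and the new list sizes. They then rebalance the lists if the next phase is private, and publish them if it is shared.

\textbf{Shared phases.} All other phases are shared, and in them $A_j$ is known to all. Once a phase is shared, so are all later ones. Let $N_j=\lceil L4^j/M\rceil$, and number the active arms from $0$ in label order. Sampling lasts $\lceil N_jn_j/r_j\rceil$ cycles. In cycle $c=0,1,\dots$, free seat $i$ carries active arm number $(cr_j+i)\bmod n_j$. Agent $m$ computes the average $\hat\mu_{m,j}(k)$ of its first $N_j$ new samples of each $k\in A_j$.

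A vote follows, in which an agent objects if two of its averages differ by more than $3\eps_j$. If nobody objects, $A_{j+1}=A_j$. Otherwise the phase is \emph{loud}, and the agents use \textsc{Sum} to compute
\[
z(k)=\sum_m\lfloor\hat\mu_{m,j}(k)/\eps_j\rfloor \quad\text{modulo } 2^b,\qquad b=\lceil\log_2(64M)\rceil .
\]
With $k_0$ the first active arm, they read $z(k)-z(k_0)$ as its residue in $[-2^{b-1},2^{b-1})$. They apply \eqref{rule} to the resulting differences of $v(k)=\eps_jz(k)/M$.

\subsection{Timing-Based Communication Protocol}\label{sec:comm}
\textbf{Sum and Vote.} A packet of $w$ bits occupies a slot of $2^w-1$ rounds. To send the value $x\ne0$, the sender collides with the receiver in round $x$ of the slot. To send $0$, it keeps rotating. \textsc{Sum} passes partial sums along the ranks in such packets. \textsc{Vote} is \textsc{Sum} modulo $2^b$ applied to the indicators of objection, so it is collision-free when nobody objects.

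\textbf{Packet size.} In shared phase $j$ we take $w=\lceil j/2\rceil$, and the seats carry $\Acc$ and the first $r_j$ active arms. Waiting on these arms costs an agent $O(2^{-j})$ per round on average, so slots of length about $2^{j/2}$ are affordable. Everywhere else $w=1$ and the seats carry $a_1,\dots,a_M$.

\textbf{Compare.} Neighbours go through their plans bit by bit. On a $0$ an agent stays on its own arm, and on a $1$ it moves to its partner's arm. They collide exactly when their bits differ.

\subsection{Theoretical Analysis}
\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that Algorithm~\ref{alg:main} satisfies the following for every instance and every $T\ge2$.
\begin{itemize}
\item[(i)] \textbf{Group regret:}
\[
R(T)\le C\sum_{k>M}\frac{\log T}{\Delta(k)}+CM^2\log^2M,\qquad \limsup_{T\to\infty}\frac{R(T)}{\log T}\le c(\mu).
\]
\item[(ii)] \textbf{Individual regret:}
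\[
R_{\max}(T)\le \frac CM\sum_{k>M}\frac{\log T}{\Delta(k)}+CM\log^2M,\qquad \limsup_{T\to\infty}\frac{R_{\max}(T)}{\log T}\le \frac{c(\mu)}M.
\]
\item[(iii)] \textbf{Communication:} both $R^{\mathrm{comm}}$ and $\E N^{\mathrm{coll}}$ are at most $CMK\log M\log K$. Moreover, for all $T$ above a threshold that depends on the instance,
\[
\PP(N^{\mathrm{coll}}>0)\le\frac3{\log^2T},\qquad \E N^{\mathrm{coll}}\le\frac{CMK\log M\log K}{\log^2T}.
\]
\end{itemize}
\end{theorem}

\noindent\textbf{Proof Sketch of Theorem~\ref{thm:main}.}
For large $T$, verification succeeds with probability close to one. Each agent then pulls a suboptimal arm $k$ about $\ell/\kl(\mu(k),\mu(M))$ times, which gives the limits. In the elimination stage, the active means in phase $j$ lie within $24\eps_j$ of each other, which gives the finite-time bounds. Only $O(K+M\log K)$ phases are loud in expectation, however many phases there are. A loud phase $j$ costs each agent $O(1+K\log M/j)$ collisions, and summing gives (iii). The full proof is in Section~\ref{sec:proof}.

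\medskip
\noindent\textbf{Remark.} For Bernoulli rewards, both limits match the lower bound of \citet{avw}. Once ranks are available, the optimal constant is thus compatible with an expected number of collisions that tends to zero. This gives an asymptotic answer to the question of \citet{bk}. It is consistent with the factor $M$ lost by algorithms that ignore collisions, because our agents learn from the absence of a collision.

If $M$ is unknown, the initialization of \citet{dpe}, which finds $M$ and the ranks, can replace ours. This adds a regret term that depends only on $K$ and $M$.

\section{A Lower Bound for Fair Algorithms}
An agent can secure its fair share only if it learns which arms are optimal. It learns this only through collisions and pulls of suboptimal arms, and both are costly. Let $\mathcal F$ be the set of Bernoulli instances with distinct means, $M$ of them in $[1/2,3/4]$ and the others in $(0,1/4]$.

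\begin{theorem}\label{thm:lower}
Let $M\ge25$, $2M\le K\le M^2$ and $T=M^{16}$. Consider any distributed algorithm, possibly with preassigned ranks and shared randomness. If $R_{\max}(T)\le M^2$ on all of $\mathcal F$, then on some instance in $\mathcal F$,
\[
R(T)\ge\frac{M^2\log(K/M)}{200\log M}.
\]
Consequently, every algorithm has $R_{\max}(T)\ge M\log(K/M)/(200\log M)$ on some instance in $\mathcal F$.
\end{theorem}

For $K=\lceil M^{3/2}\rceil$ the two bounds are at least $M^2/400$ and $M/400$, whereas $H\log T=O(M^{3/2}\log M)$. So the additive term in Theorem~\ref{thm:main}(ii) cannot be made $o(M)$, whatever constant multiplies the first term. Likewise, no algorithm that satisfies (ii) can have an additive term $o(M^2)$ in (i).

\section{Conclusion}
\alg{} attains the optimal asymptotic constants for group and individual regret. Its communication regret is independent of the horizon and the gaps, and its additive overhead is optimal among fair algorithms up to $\log^2M$. The results are theoretical, and we have not optimized $C$. The threshold in Theorem~\ref{thm:main}(iii) is large: our proof needs $\log T$ to be at least of order $M/\delta^4$, with $\delta$ the gap defined in Lemma~\ref{lem:verify}. The finite-time bounds need no such condition. We leave open the best communication regret when $K\gg M$, and we do not treat the asynchronous model of \citet{syncd}.

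\section{Supplementary Materials}
\subsection{Detailed Initialization Phase}
We combine musical chairs \citep{mc} with the termination check of \citet{dpe}, in blocks of $2M$ rounds.

\paragraph{A. Seating.} In each of the first $M$ rounds, an unranked agent pulls a uniformly random arm among $a_1,\dots,a_M$. If it pulls $a_i$ without collision, it takes rank $i$. An agent of rank $i$ pulls $a_i$.

\paragraph{B. Termination.} In the next $M$ rounds, unranked agents pull $a_{M+1}$. The agent of rank $i$ pulls $a_{M+1}$ in the $i$-th of these rounds and $a_i$ in the others. It collides exactly when some agent is unranked. Hence all agents leave after the same block, with distinct ranks.

\begin{lemma}\label{lem:init}
Initialization lasts at most $11M$ rounds in expectation.
\end{lemma}
\begin{proof}
When $u\ge1$ agents are unranked, each succeeds in a seating round with probability $\frac uM(1-\frac1M)^{u-1}\ge u/(eM)$. Each success lowers $\Phi=\sum_{i\le u}i^{-2}$ by at least $u^{-2}$. So $\Phi$ falls by at least $1/(eM)$ per seating round in expectation. As $\Phi\le\pi^2/6$, the expected number of seating rounds needed is at most $eM\pi^2/6<4.5M$. The expected number of blocks is therefore at most $5.5$.
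\end{proof}

\subsection{Detailed Communication Protocol}
\begin{lemma}\label{lem:sum}
Suppose that agent $m$ holds a vector $x_m$ of $d$ integers modulo $2^B$, and let $p=\lceil dB/w\rceil$. With $w$-bit packets, all agents can learn $\sum_mx_m$ in a fixed number of whole cycles, lasting at most $C2^w(M+p)$ rounds. Each agent suffers at most $4p$ collisions, and none if all inputs are zero. An agent departs from the rotation only in rounds in which it collides.
\end{lemma}
\begin{proof}
Write each entry with its least significant bit first, concatenate the entries, and cut the string into $p$ packets. The first $i$ packets of a sum depend only on the first $i$ packets of its summands.

Agent $m<M$ sends packet $i$ of $x_1+\dots+x_m$ to agent $m+1$ in slot $m+2(i-1)$. If $m>1$, it received packet $i$ from its predecessor one slot earlier. Its sending and receiving slots have opposite parity. Thus a receiver is always in its seat, and only its predecessor can collide with it. After at most $M+2p$ slots, agent $M$ knows the sum.

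The same schedule with the ranks reversed forwards the sum to everyone, and the last cycle is then completed. Each agent sends at most $2p$ packets and receives at most $2p$. A zero packet causes no collision.
\end{proof}

For \textsc{Compare}, a plan is written as two indicator vectors, with $2K$ bits in all, and agent $m$ owns arm $a_m$. The pairs $(1,2),(3,4),\dots$ compare first, followed by $(2,3),(4,5),\dots$. Unpaired agents stay on their own arms. This takes $4K$ rounds and is collision-free exactly when all plans agree.

\begin{lemma}\label{lem:private}
Communication in a private phase $j$ takes at most $C(M+n_j/M)\log K$ rounds, plus $Cn_{j+1}\log K$ rounds if the lists are published.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:sum} with $w=1$ and $B=\lceil\log_2(K+1)\rceil$. One call adds the histograms, which have $2^j+1\le M$ bins, and so reveals $v_{(r_j)}$ and $v_{(r_j+1)}$. Adding vectors with disjoint supports concatenates them. A call with $d=2M$ therefore reveals how many arms each agent accepts and how many it keeps. These counts assign disjoint positions to the agents. A call with $d\le M$ then announces the accepted labels, and a call with $d=n_{j+1}$ publishes the lists if required.

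To rebalance, all agents compute the same transfer plan from the list sizes. It is a bipartite multigraph from agents with a surplus to agents with a deficit, with one edge per arm moved. Its maximum degree is at most $\lceil n_j/M\rceil$, so by K\"onig's edge-colouring theorem it splits into that many matchings. The pairs in a matching transmit one label each, in parallel, in $B$ rounds.
\end{proof}

\subsection{Proof for \alg}\label{sec:proof}
We use the following bounds of \citet{hoeffding}. If $\bar X$ averages $n$ independent $[0,1]$ variables of mean $\mu$, then $\PP(\bar X\le u)\le e^{-n\kl(u,\mu)}$ for $u\le\mu$. The upper tail is symmetric, and $\kl(u,\mu)\ge2(u-\mu)^2$.

The \emph{cost} of a set of rounds is the largest regret that any agent incurs in them. Cost is subadditive, and a round costs at most $1$. We describe each stage as if it could run past round $T$. Our charges to rounds and to whole cycles are nonnegative, so stopping at the horizon adds at most $M$ for an unfinished cycle.

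\begin{lemma}\label{lem:verify}
Suppose that verification is run. It uses $O(K)$ communication rounds, and the following hold.
\begin{itemize}
\item[(a)] The agents commit to a set other than $\{1,\dots,M\}$ with probability at most $1/T$.
\item[(b)] The expected cost of the stage, including any commitment, is at most $C(H\ell+M)$. As $T\to\infty$, it is at most $(c(\mu)+o(1))\ell$.
\item[(c)] Let $\delta=\min\{\mu(M-1)-\mu(M),\,\mu(M)-\mu(M+1)\}$. If $12\alpha<\delta$, then with probability at least $1-3/\log^2T$ the agents commit without any collision.
\end{itemize}
\end{lemma}
\begin{proof}
The stage makes one call to \textsc{Compare} and at most two to \textsc{Vote}, which take $O(K)$ rounds.

(a) Condition on pilot data that lead to testing a wrong set $S$. Fix $i\in S$ and $k\notin S$ with $\mu(k)>\mu(i)$, and consider agent $m$. If $\mu(i)\le\theta_m$, it passes on arm $i$ with probability at most $e^{-2\tau_1\alpha^2}\le e^{-\ell}$. Otherwise $\mu(k)>\theta_m>u_m(k)$, and it passes on arm $k$ with probability at most
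\[
\exp\big(-\tau_m(k)\,\kl(u_m(k),\theta_m)\big)\le e^{-\ell}.
\]
Given the pilot data, the test schedule is fixed and different agents use independent samples. All agents therefore pass with probability at most $e^{-M\ell}=1/T$.

(b) Any $K$ consecutive pilot rounds cost $\sum_{k>M}(\bar\mu^*-\mu(k))\le K-M$. So the pilot costs at most $(K-M)\tau_0+K$, even if the horizon interrupts it. Communication costs $O(K)$. By (a), commitment costs at most $M+1$ in expectation.

It remains to bound the cost of the test. Let $G$ be the event that all pilot means are within $\alpha$ of the true means. Then
\begin{equation}\label{eq:G}
\PP(G^c)\le2MKe^{-2\tau_0\alpha^2},\qquad e^{-2\tau_0\alpha^2}\le K^{-4}\ell^{-2}.
\end{equation}
The test lasts $MK\tau_1\le2MK\ell^{3/2}$ rounds, so $G^c$ contributes at most $4$ to its expected cost.

Suppose that $G$ holds and the test is reached. The margin $10\alpha$ forces $S=\{1,\dots,M\}$. Order statistics move by at most $\alpha$, so $|\hat\mu_m(k^\circ)-\mu(M)|\le\alpha$. For all $m$ and all $k>M$ it follows that
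\[
\Delta(k)\ge8\alpha,\qquad \mu(k^\circ)\le\mu(M)+2\alpha,\qquad u_m(k)\le\mu(k)+3\alpha<\mu(M)-4\alpha\le\theta_m .
\]
An agent's regret in a cycle is $\mu(k^\circ)-\mu(k)$ if it replaces $k^\circ$ by $k$, and zero otherwise. Hence the test costs at most
\begin{equation}\label{eq:test}
M+\sum_{k>M}(\Delta(k)+2\alpha)\Big(\tau_0+1+\frac{\ell}{\kl(\mu(k)+3\alpha,\ \mu(M)-4\alpha)}\Big).
\end{equation}
The divergence here is at least $2(\Delta(k)-7\alpha)^2\ge\Delta(k)^2/32$, and $\tau_0+1\le2\ell$. So \eqref{eq:test} is at most $M+43H\ell$. Since $H\ge K-M$, we also have $(K-M)\tau_0\le H\ell$ and $K\le M+H\ell$. This proves the first bound.

As $T\to\infty$, we have $\alpha\to0$ and $\tau_0=o(\ell)$. Then \eqref{eq:test} is $(c(\mu)+o(1))\ell$, with the convention $1/\infty=0$ if $\mu(M)=1$. All other terms are $o(\ell)$.

(c) On $G$, every plan is $(\{1,\dots,M\},M)$ and every margin exceeds $10\alpha$. So the agreement step has no collision or objection. Also on $G$, we have $u_m(k)\ge\mu(k)+\alpha$ for $k\notin S$, and $\theta_m+\alpha\le\hat\mu_m(i)-2\alpha\le\mu(i)-\alpha$ for $i\in S$. Each of the $MK$ conditions in the test uses at least $\tau_0$ samples, and so fails with probability at most $e^{-2\tau_0\alpha^2}$. By \eqref{eq:G}, the total failure probability is at most $3MK\cdot K^{-4}\ell^{-2}\le3/\log^2T$.
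\end{proof}

We turn to elimination, and first check that it is well defined for arbitrary estimates. If $v_{(r_j)}-v_{(r_j+1)}>4\eps_j$, rule \eqref{rule} accepts exactly $r_j$ arms and the phases end. Otherwise the arms in positions $r_j$ and $r_j+1$ survive, only earlier arms are accepted, and only later arms are rejected. Thus $r_j,s_j\ge1$ in every phase. The agents always agree on the public state, so sampling is always collision-free.

In phase $j$, each active arm is sampled at least $L4^j$ times, at most once per round. With $J=\lceil\log_2T\rceil\le L$, the horizon therefore arrives before the sampling of phase $J$ ends, and we ignore everything later. The \emph{pooled mean} of an active arm is its owner's average in a private phase, and $\frac1M\sum_m\hat\mu_{m,j}(k)$ in a shared phase. Let $\mathcal E$ be the event that, in every phase $j\le J$, all pooled means are within $\eps_j$ of the true means. Conditioning on the start of each phase gives
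\begin{equation}\label{eq:E}
\PP(\mathcal E^c)\le2KJe^{-2L}\le\frac1{KT}.
\end{equation}
So $\mathcal E^c$ contributes at most $1$ to any expected regret or collision count. Write $\mathrm{sp}(A)=\max_{k\in A}\mu(k)-\min_{k\in A}\mu(k)$ and $g_j=s_jL2^j/M$.

\begin{lemma}\label{lem:inv}
On $\mathcal E$, only optimal arms are accepted, only suboptimal arms are rejected, and $\mathrm{sp}(A_j)\le24\eps_j$ in every phase. Moreover, $\sum_jg_j\le48HL/M$.
\end{lemma}
\begin{proof}
We use induction on $j$, starting from $\mathrm{sp}(A_1)\le1$. Suppose first that phase $j$ is shared and not loud. Each agent's averages differ by at most $3\eps_j$, hence so do the pooled means. Thus $\mathrm{sp}(A_{j+1})\le5\eps_j\le24\eps_{j+1}$.

In any other phase, rounding gives $|v(k)-\mu(k)|\le2\eps_j$. In a loud phase this implies $|z(k)-z(k_0)|\le28M<2^{b-1}$, so the differences are decoded correctly. An accepted arm has a larger mean than $s_j$ active arms, and a rejected arm has a smaller mean than $r_j$ active arms. By induction, the best $r_j$ active arms are exactly the optimal active arms, so both decisions are correct. The estimates of the survivors lie in $[v_{(r_j)}-4\eps_j,\,v_{(r_j+1)}+4\eps_j]$, an interval of length at most $8\eps_j$. Hence $\mathrm{sp}(A_{j+1})\le12\eps_j=24\eps_{j+1}$.

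Finally, $A_j$ contains an optimal arm and exactly $s_j$ suboptimal arms. A suboptimal $k\in A_j$ therefore has $2^j\le24/\Delta(k)$. Summing a geometric series for each $k$ gives $\sum_js_j2^j\le48H$.
\end{proof}

On $\mathcal E$, consider a cycle of phase $j$ in which an agent pulls every accepted arm once and makes $r_j$ pulls in $A_j$, without collision. Its regret is the total mean of the $r_j$ optimal active arms minus the total mean of these $r_j$ pulls. This is at most
\begin{equation}\label{eq:cycle}
24\eps_jr_j\ \text{ in general},\qquad 24\eps_j\min\{r_j,s_j\}\ \text{ if the pulled arms are distinct}.
\end{equation}
Below we repeatedly use that $n_j>2M$ implies $n_j\le2s_j$, and that in a shared phase it also implies $2^j\ge M$.

\begin{lemma}\label{lem:sample}
On $\mathcal E$, the sampling rounds of all phases cost at most $C(HL/M+M)$.
\end{lemma}
\begin{proof}
By \eqref{eq:cycle}, sampling in a private phase costs at most
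\[
24\eps_j\big(2L4^jn_j/M+r_j\big)\le96g_j+24M\eps_j .
\]
A shared phase has at most $2N_jn_j/r_j$ sampling cycles. Since $n_j\min\{r_j,s_j\}\le2r_js_j$, they cost at most
\[
96N_js_j\eps_j\le96g_j+96s_j\eps_j .
\]
Here $s_j\eps_j\le2M\eps_j$ if $n_j\le2M$, and $s_j\eps_j\le g_j$ otherwise. Sum over $j$ and apply Lemma~\ref{lem:inv}.
\end{proof}

\begin{lemma}\label{lem:comm}
There is a random variable $\Gamma$ that, on $\mathcal E$, bounds both the cost of the communication rounds of the elimination stage and each agent's number of collisions in them. It satisfies
\[
\text{(a) }\ \Gamma\le C(HL/M+M\log M\log K)\ \text{ on }\mathcal E,\qquad
\text{(b) }\ \E[\Gamma\mathbf 1_{\mathcal E}]\le CK\log M\log K .
\]
\end{lemma}
\begin{proof}
Consider a call to \textsc{Sum} with $p$ packets in a shared phase $j$. By Lemma~\ref{lem:sum} it lasts at most $C2^{j/2}(M+p)/M$ cycles. By \eqref{eq:cycle} each cycle costs at most $24M\eps_j$, and each collision adds at most $1$ to the regret of an agent involved. So the call costs at most $C2^{-j/2}(M+p)$, plus $4p$ unless all inputs are zero.

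A vote has $p\le b\le4M$, so all votes without objection together cost $O(M)$. In a loud phase, both calls have $p\le1+2n_jb/j$. Using Lemma~\ref{lem:private} for the private phases, we may take
\begin{equation}\label{eq:gamma}
\Gamma=C\Big[M+\sum_{j\text{ private}}\Big(M+\frac{n_j}M\Big)\log K+n_{j^*}\log K+\sum_{j\text{ loud}}\Big(1+\frac{n_jb}{j}\Big)\Big].
\end{equation}
Here $j^*$ is the first shared phase, and its term is omitted if no lists are published. There are at most $\log_2M$ private phases.

(a) In a private phase, $(n_j/M)\log K\le g_j$. The publication term is at most $2M\log K$ if $n_{j^*}\le2M$, and at most $2g_{j^*}$ otherwise.

A loud phase with $n_j>2M$ has $2^j\ge M$. Then $b/j\le8$, and its term is at most $Cs_j\le Cg_j$. The term of a loud phase with $n_j\le2M$ is at most $3Mb$. This is at most $3g_j$ once $2^j\ge M^2b$, and the $O(\log M)$ earlier phases contribute $O(M\log^2M)$. Lemma~\ref{lem:inv} now gives (a).

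(b) The first three terms of \eqref{eq:gamma} are $O(K\log M\log K)$. Let $Z$ be the number of loud phases. Treating $j\le K$ and $j>K$ separately gives
\begin{equation}\label{eq:harm}
\sum_{j\text{ loud}}\Big(1+\frac{n_jb}j\Big)\le Kb(1+\log K)+(1+b)Z .
\end{equation}
Call phase $j$ \emph{wide} if $\mathrm{sp}(A_j)>\eps_j$. On $\mathcal E$, a wide phase satisfies $1<2^j\,\mathrm{sp}(A_j)\le24$. A given active set satisfies this for at most five values of $j$. The active sets are nested, so at most $K$ of them occur, and at most $5K$ phases are wide.

A shared phase that is not wide can be loud only if $|\hat\mu_{m,j}(k)-\mu(k)|>\eps_j$ for some $m$ and $k$. Given the past, this has probability at most $2MKe^{-2L/M}$. As $J\le L$, the expected number of loud phases that are not wide is at most
\[
L\min\{1,\,2MKe^{-2L/M}\}\le M\log(2MK).
\]
The last inequality is immediate if $L\le M\log(2MK)$. Otherwise the left side is at most $Le^{-L/M}\le M$. Thus $\E[Z\mathbf 1_{\mathcal E}]\le5K+M\log(2MK)$. Substituting this into \eqref{eq:harm} and using $b=O(\log M)$ proves (b).
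\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Elimination uses fresh samples, so \eqref{eq:E} and Lemmas~\ref{lem:inv}--\ref{lem:comm} hold conditionally on any history that leads to it. On $\mathcal E$, whole cycles of the final rotation over $\Acc$ cost nothing. Given that elimination is entered, its expected cost is therefore at most
\begin{equation}\label{eq:elim}
C(HL/M+M\log M\log K).
\end{equation}
Under the same conditioning, its expected communication regret and its expected number of collided pulls are at most $CMK\log M\log K$, by Lemma~\ref{lem:comm}(b). Verification adds $O(MK)$ to these two quantities. This proves the first claim in (iii).

Next we prove the finite-time bound in (ii). Note that $K/M\le1+H/M$. If $K>T^2$, then $R_{\max}(T)\le T\le\sqrt K\le M+K/M$, which suffices. Otherwise $L\le8\log T$, and Lemma~\ref{lem:init}, Lemma~\ref{lem:verify}(b) and \eqref{eq:elim} give
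\[
R_{\max}(T)\le C\Big(\frac{H\log T}M+M\log M\log K\Big).
\]
If $K\le M^6$, then $M\log M\log K\le6M\log^2M$. If $K>M^6$, then $M\log M\log K\le2M^2\sqrt K\le2K/M$. The bound follows in both cases.

Now fix the instance. For all large $T$, verification is run and $12\alpha<\delta$. By Lemma~\ref{lem:verify}(c), outside an event of probability at most $3/\log^2T$ that is determined by the verification stage, no collision follows initialization and elimination is never entered. Together with the conditional bounds above, this proves the rest of (iii). It also shows, by \eqref{eq:elim}, that elimination contributes $o(1)$ to $R_{\max}(T)$. Lemmas~\ref{lem:init} and~\ref{lem:verify}(b) then give $R_{\max}(T)\le(c(\mu)+o(1))\ell$, which completes (ii).

Part (i) follows from (ii), because $R(T)\le MR_{\max}(T)$.
\end{proof}

\subsection{Proof for the Lower Bound}
In this subsection we identify arms with their labels $1,\dots,K$. For a set $S$ of $M$ arms, let $\nu_S\in\mathcal F$ give arm $k$ the mean $k/(8K)+\frac12\mathbf 1\{k\in S\}$. Let $N_m(k)$ count the collision-free pulls of $k$ by agent $m$, and put
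\[
\hat S_m=\{k: N_m(k)\ge T/(2M)\}.
\]
A pull is \emph{wasted} if it collides or lies outside $S$. Let $W_m$ count the wasted pulls of agent $m$.

\begin{lemma}\label{lem:fair}
If $R_{\max}(T)\le M^2$ on $\mathcal F$, then $\PP_{\nu_S}(S\not\subseteq\hat S_m)\le10/M$ for all $S$ and $m$.
\end{lemma}
\begin{proof}
In every run $\sum_i\rho_i\ge0$, so $|\rho_m|\le M\max_i\rho_i$. Hence $\E|\rho_m|\le M^3$ on $\mathcal F$.

Fix $k\in S$, and obtain $\nu'$ from $\nu_S$ by raising the mean of $k$ by $\gamma=M^{-10}$. Since $\gamma<1/(8K)$, we have $\nu'\in\mathcal F$. Let $\PP$ and $\PP'$ be the laws of all actions and observations under the two instances. At most one reward of arm $k$ is observed per round, and $\kl(x,y)\le(x-y)^2/(y(1-y))$. The chain rule gives $\mathrm{KL}(\PP,\PP')\le16T\gamma^2/3$. By Pinsker's inequality, the total variation distance is at most $2/M^2$.

Evaluate the regret of agent $m$ in the same run under both mean vectors, and call the results $\rho_m$ and $\rho'_m$. Then
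\[
\rho'_m-\rho_m=\gamma\,(T/M-N_m(k)).
\]
If $k\notin\hat S_m$, this exceeds $M^5/2$, so $|\rho_m|$ or $|\rho_m'|$ exceeds $M^5/4$. Markov's inequality under $\PP$ and under $\PP'$, combined with the total variation bound, gives $\PP(k\notin\hat S_m)\le(4+4+2)/M^2$. A union bound over $k\in S$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:count}
Let $h=\lfloor M\log(K/M)/(34\log M)\rfloor$. If $S$ is uniformly random and the instance is $\nu_S$, then $\PP(W_m\le h,\ \hat S_m=S)\le2^{-M/2}$ for every $m$.
\end{lemma}
\begin{proof}
Generate rewards by comparing independent uniform variables $U_{t,i}$, one per round and agent, with the mean of the pulled arm. Condition on these variables and on all random choices of the algorithm. The set $S$ remains uniform.

Record the rounds in which agent $m$ wastes a pull, and for each one whether it was a collision. This record determines the agent's whole history, by induction on $t$. Indeed, its past determines its next arm $k$, and the record tells whether it collides. If it does not, the record also tells whether $k\in S$. That fixes the mean of $k$, and hence the reward.

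So the record determines $\hat S_m$. The number of records with at most $h$ entries is at most $(2T+1)^h\le M^{17h}\le(K/M)^{M/2}$. The event in the lemma can thus hold for at most this many of the $\binom KM\ge(K/M)^M$ sets $S$. The claim follows from $K/M\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $S$ be uniformly random. Since $h<T/(2M)$, the event $W_m\le h$ implies $\hat S_m\subseteq S$. Lemmas~\ref{lem:fair} and~\ref{lem:count} therefore give
\[
\PP(W_m\le h)\le10/M+2^{-M/2}\le1/2 .
\]
In a round with $u$ wasted pulls, exactly $u$ arms of $S$ yield no reward. Each of them has mean at least $1/2$, while a wasted pull earns at most $1/8$ in expectation. Hence $\sum_m\rho_m\ge\frac38\sum_mW_m$. The average of $R(T)$ over $S$ is thus at least
\[
\frac3{16}M(h+1)\ge\frac{M^2\log(K/M)}{200\log M},
\]
and some $S$ attains this bound. For the last claim, either $R_{\max}(T)>M^2$ on some instance in $\mathcal F$, or the first claim applies and $R_{\max}(T)\ge R(T)/M$.
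\end{proof}

\end{document}
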